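# The Secretary Problem with a Chosen Order and Few Possible Interview Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Chosen Order Secretary Problem (COSP) of Karisani, Daneshvaramoli, Beyhaghi, Hajiesmaili and Musco, the decision-maker sets the interview schedule. Their algorithm gives the top-predicted candidate a fixed appointment, while every other candidate may be called at any time. We ask what such predictability costs. Suppose each candidate is told in advance a *menu* of at most $N$ possible interview times. What competitive ratio can still be achieved?

For every fixed $N$ the answer is below $1/e$, and the loss is $\Theta(1/N^2)$. We determine the leading constant within a factor of $4$. If the schedule makes $N$ passes over one list in the same direction, the optimal ratio is exactly $(1-1/N)^N$. With two times per candidate the optimal ratio is exactly $1/4$, and a perfectly consistent algorithm attains it.

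We then constrain only the top-predicted candidate. A fixed appointment at time $\beta\in[1/2,1]$ gives optimal ratio exactly $\beta e^{1/\beta-2}/(2-\beta)$. We characterize the distributions of $\beta$ that preserve the ratio $1/e$, and show that $N$ possible times now cost only $e^{-\Theta(N)}$. Finally, no distribution of $\beta$ allows both perfect consistency and robustness $0.365$.

## 1 Introduction

In the secretary problem, candidates are interviewed one at a time, and each must be hired or rejected on the spot. Under a uniformly random order, Dynkin's rule [Dyn63] hires the best candidate with probability at least $1/e$. Under a fixed order known to the adversary, no constant guarantee is possible.

Fujii and Yoshida [FY24] added a predicted value for each candidate. They sought algorithms that are *consistent* (near-optimal when the predictions are right) and *robust* (competitive in any case). Karisani et al. [KDB+26] then let the decision-maker choose the order. Their algorithm interviews the top-predicted candidate $\hat\imath$ at the fixed time $\beta=0.64$ and the others at uniform times in $[0,1]$. It has robustness $0.262$.

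This schedule treats candidates very unequally. One knows the exact appointment, and the rest must keep the whole interview period free. Announcing the realized schedule would remove the guarantee, since values could then depend on it. What can safely be announced is the set of times at which each candidate *might* be called. We ask how small these sets can be.

### 1.1 Our Contributions

**Short menus for all candidates.** Let $R_N$ be the best competitive ratio when each candidate has at most $N$ possible times. We prove that $R_2=1/4$ and that
$$\frac1e\Big(1-\frac1{3(N-2)^2}\Big)\;\le\;R_N\;\le\;\frac1e\Big(1-\frac{1-o(1)}{12N^2}\Big)$$
(Theorems 1 and 2). Eight possible times therefore bring the ratio within one percent of $1/e$, however many candidates there are, but no finite number attains $1/e$. The upper bound allows arbitrary menus, arbitrarily correlated times, and decisions that use names and numerical values.

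**The direction of a pass matters.** A natural way to obtain short menus is to make $N$ passes over one list, such as the predicted ranking. If all passes have the same direction, the optimal ratio is exactly $(1-1/N)^N$, a loss of order $1/N$. Reversing every other pass reduces the loss to the optimal order $1/N^2$.

**Consistency with two times.** At $N=2$, perfect consistency costs nothing. We give a perfectly consistent algorithm with the optimal robustness $1/4$ (Theorem 3).

**Scheduling only $\hat\imath$.** We compute the exact value of every fixed appointment $\beta\ge1/2$ (Theorem 4). At $\beta=0.64$ it is below $0.3039$, even without a consistency requirement. Random order permits perfect consistency with robustness $0.306$ [CT26, BCGY26]. So the schedule of [KDB+26] is strictly worse than random order, whatever the stopping rule.

Randomizing $\beta$ is suggested as future work in [KDB+26]. We show that, apart from moves within $[0,1/e]$, the only distributions that preserve $1/e$ are mixtures of "uniform" and "last". Distributions with $N$ atoms come exponentially close (Theorem 5). Under perfect consistency, no distribution reaches $0.365<1/e$ (Theorem 6).

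### 1.2 Technical Overview

**Passes as numerical integration.** The success probability of Dynkin's rule is $\tau\int_\tau^1dt/t$ with $\tau=1/e$. With $N$ passes, this integral becomes a Riemann sum. If all passes have the same direction, the adversary can force the right-endpoint rule, whose error has order $1/N$. If the direction of each pass is uncertain, the first-order error cancels.

**The upper bound.** By Ramsey's theorem, any system of menus looks like $N$ passes on a large set of candidates. The adversary places increasing values along a random search path in this set. It does so at a random scale, which makes the passes of these candidates nearly independent. A linear program then shows that no algorithm beats the *midpoint* rule. Since $1/t$ is convex, the midpoint rule falls short by order $1/N^2$.

**One candidate.** A nearly optimal algorithm must behave nearly like Dynkin's rule. Each possible true rank of $\hat\imath$ then fixes one moment of the distribution of $\beta$. Gaussian quadrature matches about $2N$ moments with $N$ atoms, and $N$ atoms cannot match many more.

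### 1.3 Related works

**Secretary problems with predictions.** In random order, Choo and Ling [CL24] bounded the robustness of perfectly consistent algorithms by $1/3$. Chen and Tang [CT26] found the optimum $S^*\approx0.306$, and Balkanski et al. [BCGY26] placed it between $0.306$ and $0.307$. Theorem 6 uses the hard instances of these papers, in which a correct $\hat\imath$ blocks an unknown number of better candidates. Besides [KDB+26], work of Yiming on controlling the arrival time of $\hat\imath$ is reported in [CT26].

**Non-uniform orders.** The closest work is by Kesselheim, Kleinberg and Niazadeh [KKN15], continued by Hajiaghayi et al. [HKKO22]. They measure the entropy of the whole order, which must grow like $\log\log n$. Menu size measures the uncertainty of a single candidate, and it need not grow with $n$. The paper [KKN15] also analyzes Dynkin's rule when candidates fall nearly independently into $q$ blocks, with an $O(1/q)$ loss term. Our one-way algorithm is of this type. Our search paths adapt their semitone sequences to schedules with exponentially many possible orders.

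**Borrowed tools.** Obtaining $1/4$ by sampling half of the candidates is folklore. Increasing sequences of unknown length are a standard hard instance; see, for example, [CCF+20]. Our linear constraints are in the style of Buchbinder, Jain and Singh [BJS14]. Choosing a random scale to stabilize frequencies is an idea from Drucker [Dru13] and Feige, Koren and Tennenholtz [FKT17].

### 1.4 Outline of the Paper

Section 2 defines the model. Section 3 treats menus for all candidates, and Section 4 adds consistency. Section 5 treats schedules that constrain only $\hat\imath$. Supporting proofs are in the appendix.

## 2 Preliminaries

There are $n$ candidates with values $v_i\ge0$ and predictions $\hat v_1\ge\dots\ge\hat v_n$, so that $\hat\imath=1$. Ties in value are broken in favor of the smaller index, and $i^*$ denotes the best candidate. A *record* is a candidate better than all those interviewed earlier. Throughout, $\tau=1/e$.

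The values are fixed first. Knowing $n$ and the predictions, the algorithm draws distinct interview times $t_i\in[0,1]$ before it sees any value. It is *$r$-competitive*, or *$r$-robust*, if the expected value hired is at least $r\max_iv_i$ for all $n$, all predictions and all values. It is *perfectly consistent* if it always hires a candidate of maximum value when $v=\hat v$. Our lower bounds hold for the probability of hiring $i^*$, and our upper bounds hold for the expected value. So all results apply to both objectives.

An algorithm has *menus of size $N$* if there are deterministic sets $A_i$, with $|A_i|\le N$, such that $t_i\in A_i$ always. The sets may depend on $n$ and the predictions. Let $R_N$ be the supremum of the competitive ratios of such algorithms.

An *$N$-pass schedule* fixes a list of the candidates and a direction, up or down, for each of $N$ passes. Each candidate is assigned to one pass, according to any joint distribution. The passes are held in turn, and each visits its candidates in its direction. This gives menus of size $N$. The schedule is *one-way* if all passes go up, and $R_N^\to$ denotes the optimal ratio of one-way schedules.

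When analyzing threshold rules, we *pad* the instance with an infinite decreasing sequence of dummy candidates, all worse than the real ones. Dummies do not change which real candidates are records, so padding can only lower the success probability.

## 3 Short Menus for All Candidates

### 3.1 Algorithm Intuition

We round the arrival times in Dynkin's rule to a geometric grid. The danger is that a strong rival falls in the same round as $i^*$ and is met first. To hide the direction of each round, we alternate directions and randomly shift the rounds by one pass. This costs only one extra time per candidate.

> **Algorithm 1.** Parameters: an integer $B\ge1$ and $\rho\in(0,1)$. Let $s_b=\rho^{B-b}$ for $0\le b\le B$.
>
> 1. Draw independent uniform $U_i\in[0,1]$. Put $i$ in round $0$ if $U_i\le s_0$, and in round $b\ge 1$ if $s_{b-1}<U_i\le s_b$.
> 2. *One-way form:* hold each round in its own upward pass.
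> 3. *Zigzag form:* hold round $0$ in pass $0$. Passes $1,\dots,B+1$ alternate in direction. Draw one fair bit $\xi$, and hold each round $b\ge1$ in pass $b+\xi$.
> 4. Reject round $0$, and hire the first record after it.

### 3.2 Competitive Ratio Guarantee

**Theorem 1.** *Each of the following uses $N$ passes.*

*(a) For $N\ge2$, the one-way form with $B=N-1$ and $\rho=1-1/N$ hires $i^*$ with probability at least $(1-1/N)^N$.*

*(b) For $N\ge3$, the zigzag form with $B=N-2$ and $\rho=e^{-1/B}$ hires $i^*$ with probability at least $\frac1e\big(1-\frac1{3(N-2)^2}\big)$.*

*Proof.* Pad the instance, placing the dummies on one side of $i^*$ in the list. Condition on $i^*$ being in round $b\ge1$, and on the direction of that round. Call the side of $i^*$ from which the round starts the *near* side. A near candidate $j$ precedes $i^*$ exactly when $U_j\le s_b$. A far one does so exactly when $U_j\le s_{b-1}$.

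The algorithm succeeds if the best predecessor of $i^*$ is in round $0$. Given that this predecessor is $j$, the variable $U_j$ is uniform on $[0,s_b]$ if $j$ is near, and on $[0,s_{b-1}]$ otherwise. Let $q$ be the probability that it is near. Round $b$ then contributes
$$(s_b-s_{b-1})\Big(q\frac{s_0}{s_b}+(1-q)\frac{s_0}{s_{b-1}}\Big)=\rho^B\big(q(1-\rho)+(1-q)(\rho^{-1}-1)\big)\tag{1}$$
to the success probability. This expression is affine and decreasing in $q$.

**Case (a).** Using $q\le1$, the total is at least $B\rho^B(1-\rho)=(1-1/N)^N$.

**Case (b).** The direction of round $b$ is uniform and independent of the $U_j$. Let $j$ be the best candidate other than $i^*$ with $U_j\le s_b$. With probability $\rho$ we have $U_j\le s_{b-1}$. In that case $j$ is the best predecessor for both directions, and it is near for exactly one of them. The average of $q$ over the two directions is therefore at most $\rho/2+(1-\rho)$.

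Write $h=1/B$, so that $\rho=e^{-h}$. By (1), each round contributes at least
$$\frac1e\Big(\sinh h-\frac{(1-\rho)^3}{2\rho}\Big).$$
We have $\sinh h\ge h+h^3/6$. Also $1-\rho=2e^{-h/2}\sinh(h/2)\le he^{-h/2+h^2/24}$, so $(1-\rho)^3/\rho\le h^3$. Summing over the $B$ rounds gives at least $\frac1e(1-h^2/3)$. ∎

### 3.3 A Matching Upper Bound

The following lemma, proved in the appendix, reduces menus to passes.

**Lemma 1.** *For all $N$ and $n'$ there is an $n$ with the following property. For any menus of size $N$ on $n$ candidates, there is a list of $n'$ candidates on which every possible schedule consists of $N$ passes. The list and the directions depend only on the menus.*

**Theorem 2.** *For $N\ge2$ we have $R_N^\to=(1-1/N)^N$. Moreover $R_2=1/4$, and*
$$R_N\le\max_{u\ge0}\;2(N-1)\,e^{-u}\tanh\frac u{2(N-1)}=\frac1e\Big(1-\frac{1+o(1)}{12N^2}\Big).$$

*Proof.* The lower bounds on $R_N^\to$ and $R_2$ follow from Theorem 1(a). For the upper bounds, take an $r$-competitive algorithm and any predictions. Fix $p\in(0,1)$, a large integer $K$, and a much larger multiple $H$ of $K$.

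Lemma 1 gives a list $I_0$ of $H^H$ candidates that are scheduled in $N$ passes. For a one-way algorithm we use its own list. Reversing the list if necessary, we assume that the last pass goes up. Put $p_b=p$ if pass $b$ goes up, and $p_b=1-p$ otherwise.

**Step 1: the hard instances.** For $\ell=1,\dots,H$, split $I_{\ell-1}$ into $H$ equal consecutive cells, and choose in turn:

- a uniform cell $C_\ell$ among the $H-2$ inner cells;
- a uniform candidate $z_\ell\in C_\ell$;
- the next interval $I_\ell$, which is the cell just above $C_\ell$ with probability $p$, and the cell just below it otherwise.

Choose an offset $o$ uniformly from $\{0,K,\dots,H-K\}$, and $k$ uniformly from $\{1,\dots,K\}$. *Instance $k$* gives $z_{o+\ell}$ the value $K^\ell$ for $1\le\ell\le k$, and gives everyone else $0$. This distribution does not depend on the algorithm's coins. So the algorithm hires $z_{o+k}$ with probability at least $r-1/K$.

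**Step 2: the passes are nearly independent.** Fix the coins, so that every candidate has a definite pass. Let $f(I)\in\mathbb R^N$ be the distribution of the pass of a uniform member of $I$. Let $\Delta_\ell$ be the average of $\|f(C)-f(I_{\ell-1})\|_2^2$ over all $H$ cells $C$ of $I_{\ell-1}$.

The average of $\|f(C)\|_2^2$ over these cells is $\|f(I_{\ell-1})\|_2^2+\Delta_\ell$. Given its side, $I_\ell$ is uniform over $H-2$ of the cells. Since $0\le\|f\|_2^2\le1$, it follows that
$$\mathbb E\|f(I_\ell)\|_2^2\ge\mathbb E\|f(I_{\ell-1})\|_2^2+\mathbb E\Delta_\ell-2/H.$$
Summing gives $\sum_{\ell\le H}\mathbb E\Delta_\ell\le3$, and hence $\mathbb E\sum_{\ell\le K}\Delta_{o+\ell}\le3K/H$.

So for $\ell\le K$, both $f(C_{o+\ell})$ and $f(I_{o+\ell})$ have mean square distance at most $6K/H$ from $f(I_{o+\ell-1})$. Put $w=f(I_o)$. Let $\eta$ be the expectation of $\sum_{\ell\le K}\|f(C_{o+\ell})-w\|_1$ conditional on the coins, $o$ and $I_o$. By the triangle inequality, $\mathbb E\eta\le K^{-3}$ once $H$ is large in terms of $K$ and $N$.

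The conditional success probability minus $K^2\eta$ therefore has mean at least $r-2/K$. Fix coins, $o$ and $I_o$ for which it is at least $r-2/K$. Then the success probability is at least $r-2/K$, and $K\eta\le3/K$. From now on we drop $o$ from the indices.

Together with $z_\ell$, draw an *ideal pass* $c_\ell$. Given all earlier choices and $C_\ell$, it has distribution $w$ and is maximally coupled with the true pass of $z_\ell$. All $K$ ideal passes equal the true ones except with probability at most $\eta$. The side of $I_\ell$ and the variables $c_{\ell+1},c_{\ell+2},\dots$ are independent of one another, and of everything drawn up to $(z_\ell,c_\ell)$.

**Step 3: linear constraints.** Let $E_\ell$ be the event that the algorithm hires $z_\ell$ on instance $\ell$. It is determined by $z_1,\dots,z_\ell$. Define
$$x_{\ell,b}=\Pr[E_\ell,\ c_\ell=b],\qquad x_b=\frac1K\sum_{\ell\le K}x_{\ell,b},\qquad s_b=w_1+\dots+w_b .$$
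The success probability is $\sum_bx_b$.

Let $\ell\le k$. Suppose that $E_\ell$ holds and that $z_\ell$ precedes all of $z_{\ell+1},\dots,z_k$. Then instances $\ell$ and $k$ look the same up to $z_\ell$, so $z_\ell$ is also hired on instance $k$. For fixed $k$, these events are therefore disjoint.

We intersect them with $\{c_k=b\}$ and compute their probabilities using ideal passes. This adds at most $K\eta$ to their total. All of $z_{\ell+1},z_{\ell+2},\dots$ lie in $I_\ell$, and so on one side of $z_\ell$. If $c_\ell=a$, then pass $a$ visits this side after $z_\ell$ with probability $p_a$. In that case $z_j$ follows $z_\ell$ when $c_j\ge a$. Otherwise it follows $z_\ell$ when $c_j>a$. Writing $j=k-\ell-1$, we obtain
$$x_{k,b}+w_b\sum_{\ell<k}\Big[p_b(1-s_{b-1})^jx_{\ell,b}+\sum_{a<b}\big(p_a(1-s_{a-1})^j+(1-p_a)(1-s_a)^j\big)x_{\ell,a}\Big]\le w_b+K\eta .$$

Average over $k$, keeping only the terms with $j<J$. With $g_J(s)=\sum_{0\le j<J}(1-s)^j$, this gives
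$$x_b+w_b\Big[p_bg_J(s_{b-1})x_b+\sum_{a<b}\big(p_ag_J(s_{a-1})+(1-p_a)g_J(s_a)\big)x_a\Big]\le w_b+\frac{3+NJ^2}K .$$

Let $K\to\infty$ along a subsequence on which the directions are constant and $w$ and $x$ converge. In the limit, $\sum_bx_b\ge r$. Delete the passes with $w_b=0$, which have $x_b=0$, and renumber the others.

Now let $J\to\infty$. Since $g_J(0)=J$ and $p_1>0$, we get $x_1=0$. For $b\ge2$ we get
$$x_b\Big(\frac1{w_b}+\frac{p_b}{s_{b-1}}\Big)\le y_{b-1},\quad\text{where}\quad y_b=1-\sum_{a=2}^b\lambda_ax_a,\quad\lambda_a=\frac{p_a}{s_{a-1}}+\frac{1-p_a}{s_a}.\tag{2}$$

**Step 4: solving the constraints.** Put $\rho_b=s_{b-1}/s_b$. The coefficient of $x_b$ in (2) equals $\lambda_b/(1-\rho_b)$. Hence $\rho_by_{b-1}\le y_b\le y_{b-1}$, and $x_b=(y_{b-1}-y_b)/\lambda_b$.

Backward induction gives $\sum_{a>b}x_a\le y_b\Phi_b$, where $\Phi$ is $0$ at the last pass and
$$\Phi_{b-1}=\max\{\Phi_b,\ (1-\rho_b)/\lambda_b+\rho_b\Phi_b\}.$$
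The second term is larger exactly when $1/\lambda_b>\Phi_b$. Now $\Phi_b$ is nonincreasing in $b$, while $1/\lambda_b\in[s_{b-1},s_b]$ is nondecreasing. So the second term is larger on a final segment $b>a$, for some $a\ge1$. Unrolling the recursion gives
$$r\le\Phi_1=\Big(\prod_{b>a}\rho_b\Big)\sum_{b>a}\frac{1-\rho_b}{p_b+(1-p_b)\rho_b}.\tag{3}$$
There are at most $B=N-1$ indices in (3). Adding indices with $\rho_b=1$, we may assume there are exactly $B$.

**Completing the proof.** For a one-way schedule, every $p_b$ in (3) equals $p$. The same holds when $N=2$, since only the last pass can appear. By the AM–GM inequality,
$$r\le\frac1p\max_{0\le\rho\le1}B\rho^B(1-\rho)=\frac1p\Big(1-\frac1N\Big)^N .$$
Letting $p\to1$ proves the first two claims.

In general, take $p=1/2$ and write $\rho_b=e^{-h_b}$ and $u=\sum_bh_b$. Then (3) reads $r\le e^{-u}\sum_b2\tanh(h_b/2)$. By concavity, this is at most $2Be^{-u}\tanh(u/2B)$.

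This function of $u$ is bounded by $ue^{-u}$ and converges to it as $B\to\infty$, so its maximizer tends to $1$. For bounded $u$ it equals $e^{-u}\big(u-u^3/(12B^2)\big)+O(B^{-4})$. The asymptotic formula follows. ∎

## 4 Two Times per Candidate with Prediction

Call candidate $i$ a *mistake* if $v_i\ne\hat v_i$, and *correct* otherwise. The next algorithm uses the mode switch of [FY24] and interviews in decreasing order of prediction. Only candidate 1 is moved.

> **Algorithm 2.**
>
> 1. Mark each candidate *early* or *late* by an independent fair coin.
> 2. Interview the early candidates and then the late ones, each group in the order $2,3,\dots,n,1$.
> 3. While no mistake has been seen, counting the current candidate, hire only candidate 1.
> 4. From the first mistake on, hire the first late record.

**Theorem 3.** *Algorithm 2 has menus of size 2, is perfectly consistent, and hires $i^*$ with probability at least $1/4$. This robustness is optimal for menus of size 2.*

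*Proof.* The first two claims and the case $n=1$ are immediate. Optimality follows from Theorem 2.

Let $j$ be the second-best candidate. Let $E$ be the event that $i^*$ is late and $j$ is early, which has probability $1/4$. On $E$, no late candidate before $i^*$ is a record. So the algorithm can fail on $E$ only if $i^*\ne1$ and Step 3 either hires an early candidate 1 or rejects $i^*$. This settles the case $i^*=1$. Assume now that $i^*\ne1$.

**Case 1: candidate 1 is a mistake.** Step 3 cannot hire candidate 1. If $i^*$ is a mistake, we succeed on $E$. Otherwise all of $1,\dots,i^*-1$ are mistakes, since a correct one would beat $i^*$.

If $i^*\ge3$, then on $E$ the mistake 2 precedes $i^*$, and we succeed. If $i^*=2$, we succeed whenever 1 is early and 2 is late.

**Case 2: candidate 1 is correct and $j\ne1$.** Both $i^*$ and $j$ beat candidate 1, so both are mistakes. On $E$, candidate $j$ precedes both 1 and $i^*$, and we succeed.

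**Case 3: candidate 1 is correct and $j=1$.** Again $i^*$ is a mistake. If it is the only mistake, we succeed whenever $i^*$ and 1 are both late.

Otherwise, let $y$ be another mistake and let $z$ be the third-best candidate. We succeed if $i^*$ is late while 1 and $y$ are early. We also succeed if $i^*$ and 1 are late while $z$ is early. These events are disjoint, and each has probability $1/8$. ∎

## 5 Scheduling Only the Top-Predicted Candidate

In this section $\hat\imath$ arrives at a time $\beta$ with a given distribution $\mu$. The other, *ordinary*, candidates arrive at independent uniform times. Let $V(\mu)$ be the optimal competitive ratio, with no consistency requirement, and let $F(t)=\Pr[\beta\le t]$.

For lower bounds, we use rules that hire the first record after a time $\theta$, with a separate decision for $\hat\imath$. Pad the instance, and suppose that exactly $j\ge1$ candidates beat $\hat\imath$. If $i^*$ arrives at time $t>\theta$, it is hired with probability
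$$\frac\theta t+\mathbf 1[\beta<t]\,(1-t)^{j-1}\Big(\kappa-\frac\theta t\Big).\tag{4}$$
Here $\kappa$ is the probability that nobody is hired in $[0,\beta]$, given that $\hat\imath$ is a record. Indeed, the best predecessor of $i^*$ is $\hat\imath$ with probability $\mathbf 1[\beta<t](1-t)^{j-1}$. Otherwise it is an ordinary candidate, whose time is uniform on $[0,t]$.

For upper bounds, we use two lemmas proved in the appendix. In the first, $W_j$ plays the role of the success probability when $j$ candidates beat $\hat\imath$.

**Lemma 2.** *Suppose an $r$-competitive algorithm exists for $\mu$. Then there are nonnegative measurable functions $a$, $x(t)$ and $x_j(t)$ for $j\ge1$, all depending also on $\beta$, such that almost everywhere*
$$x(t)\le y(t):=1-\int_0^t\frac{x(u)}u\,du\quad(t<\beta),\qquad a\le y(\beta),$$
$$x_j(t)\le y_j(t):=y(\beta)-a(1-\beta)^{j-1}-\sum_{i=1}^{j-1}\int_\beta^tx_i(u)(1-u)^{j-1-i}du\quad(t>\beta).$$
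*Moreover, $W_0:=\mathbb E\,a\ge r$, and $W_j:=\mathbb E\big[\int_0^\beta x+\int_\beta^1x_j\big]\ge r$ for all $j\ge1$.*

**Lemma 3.** *We have $V(\mu)\le\tau$. There is an absolute constant $C$ such that, if $V(\mu)>\tau-\varepsilon$ with $0<\varepsilon\le1$, then for some $\sigma\in[0,1]$ and all $j\ge1$,*
$$\Big|\int_\tau^1(1-t)^{j-1}\Big(\sigma-\frac{\tau F(t)}t\Big)dt\Big|\le C\,3^j\varepsilon^{1/4}.\tag{5}$$

### 5.1 A Fixed Appointment

**Theorem 4.** *For a fixed $\beta\in[1/2,1]$, the optimal competitive ratio is*
$$V(\beta)=\frac{\beta\,e^{1/\beta-2}}{2-\beta}.$$

This function falls from $1/3$ at $\beta=1/2$ to $1/(2\sqrt e)\approx0.3033$ at $\beta=2/3$. It then rises to $1/e$ at $\beta=1$. In particular, $V(0.64)<0.3039$.

*Proof.* **Upper bound.** Apply Lemma 2 and put $q=y(\beta)$. Since $(ty)'=y-x\ge0$, we have $y(t)\le\min\{1,\beta q/t\}$. Hence
$$\int_0^\beta x=\int_0^\beta y-\beta q\le\beta q\ln(1/q).$$
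Also $x_1\le q-a\le q-r$. The inequality $W_1\ge r$ now gives
$$(2-\beta)r\le q\big(\beta\ln(1/q)+1-\beta\big)\le\beta e^{1/\beta-2}.$$

**Lower bound.** Put $q=e^{1/\beta-2}\le1$, $\theta=\beta q$ and $\delta=\beta/(2-\beta)$. Hire the first record from time $\theta$ on, except that $\hat\imath$, if it is a record, is hired only with probability $\delta$. Let $S_j$ be the success probability on a padded instance in which $j$ candidates beat $\hat\imath$.

The rule reaches time $\beta$ with probability $q$. So $S_0=q\delta$, which is the claimed value, and $\kappa=q(1-\delta)$. By (4),
$$S_1=\theta\ln(\beta/\theta)+(1-\beta)\kappa=q\delta,\qquad S_{j+1}-S_j=\int_\beta^1(1-t)^{j-1}(\theta-\kappa t)\,dt\quad(j\ge1).$$
Under the weight $(1-t)^{j-1}$, the mean of $t$ on $[\beta,1]$ is at most $(1+\beta)/2$. Since $\beta\ge1/2$, we have $\kappa(1+\beta)/2=q(1-\beta^2)/(2-\beta)\le\theta$. Hence $S_{j+1}\ge S_j$ for all $j\ge1$. ∎

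### 5.2 A Random Appointment

The last slot is free by Theorem 4, but a consistent algorithm cannot rely on it. Take predictions $(1,\frac12,0,\dots,0)$ and values $(0,\frac12,0,\dots,0)$. A perfectly consistent algorithm must reject candidate 2 whenever it precedes candidate 1. So robustness $r$ requires
$$\mathbb E\beta\le1-r.\tag{6}$$
This motivates the bound on the mean in part (b) below.

**Theorem 5.** *(a) $V(\mu)=1/e$ if and only if there is a $c\in[0,1]$ with $F(t)=ct$ for all $t\in[1/e,1)$.*

*(b) Among distributions supported on at most $N\ge2$ points and with mean at most $3/4$, the supremum of $V(\mu)$ is $1/e-e^{-\Theta(N)}$.*

*Proof.* For Dynkin's rule, (4) applies with $\theta=\tau$ and $\kappa=\mathbf 1[\beta\le\tau]$. Its success probabilities on padded instances are
$$S_0=\mathbb E\Big[\frac\tau\beta\,\mathbf 1[\beta>\tau]\Big],\qquad S_j=\tau+\int_\tau^1(1-t)^{j-1}\Big(F(\tau)-\frac{\tau F(t)}t\Big)dt\quad(j\ge1).\tag{7}$$

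**Part (a).** If $F(t)=ct$ on $[\tau,1)$, then every expression in (7) equals $\tau$.

Conversely, suppose $V(\mu)=\tau$. Let $\varepsilon\to0$ in Lemma 3, along a sequence on which $\sigma$ converges. Then $\sigma-\tau F(t)/t$ is orthogonal to every polynomial on $[\tau,1]$, so it vanishes almost everywhere. Right-continuity of $F$ gives the claim, with $c=\sigma/\tau$.

**Part (b), construction.** Put mass $\tau$ at $0$. On $[\tau,1]$ use the Gauss–Legendre rule with $N-1$ nodes. This is a positive measure on interior points that agrees with Lebesgue measure on polynomials of degree at most $2N-3$. The mean of the resulting distribution is below $1/2$.

With Lebesgue measure in place of this rule, every $S_j$ would equal $\tau$. By (7), $S_j$ depends on the measure on $(\tau,1]$ only through the integral of
$$\frac\tau\beta=\tau\sum_{i\ge0}(1-\beta)^i\quad(j=0),\qquad\text{or}\qquad\int_\beta^1(1-t)^{j-1}\frac\tau t\,dt=\tau\sum_{i\ge j}\frac{(1-\beta)^i}i\quad(j\ge1).$$
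For $\beta\ge\tau$, the terms of degree at least $2N-2$ have a sum between $0$ and $(1-\tau)^{2N-2}$. Hence $V(\mu)\ge\tau-(1-\tau)^{2N-2}$.

**Part (b), impossibility.** Let $\mu$ be supported on $\beta_1,\dots,\beta_N$, and suppose $V(\mu)>\tau-\varepsilon$. Define
$$P(t)=(t-\tau)(1-t)\prod_{i=1}^N(t-\beta_i)^2 .$$
This polynomial vanishes at $\tau$, at $1$ and at every atom. So integration by parts gives
$$\int_\tau^1tP'(t)\Big(\sigma-\frac{\tau F(t)}t\Big)dt=-\sigma\int_\tau^1P .$$
As a polynomial in $1-t$, the function $tP'(t)$ has degree $2N+2$ and coefficients of size at most $e^{O(N)}$. By (5), the left side has absolute value at most $e^{O(N)}\varepsilon^{1/4}$.

The average of $\ln|t-b|$ over $t\in[\tau,1]$ is bounded below, uniformly in $b$. Jensen's inequality therefore gives $\int_\tau^1P\ge e^{-O(N)}$. Thus $\sigma\le e^{O(N)}\varepsilon^{1/4}$, and (5) with $j=1$ yields
$$\int_\tau^1\frac{F(t)}t\,dt\le e^{O(N)}\varepsilon^{1/4}.$$
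By Markov's inequality, $F(7/8)\ge1/7$, so this integral is at least $1/56$. Hence $\varepsilon\ge e^{-O(N)}$. ∎

Once consistency is required, no distribution is free. The proof is in Appendix A.4.

**Theorem 6.** *For every $\mu$, no perfectly consistent algorithm with this schedule is $0.365$-robust.*

## 6 Concluding Remarks

A bounded number of possible times per candidate suffices for a nearly optimal ratio. The loss is $\Theta(1/N)$ for one-way passes, $\Theta(1/N^2)$ for general menus, and exponentially small when only one candidate needs a menu.

Three questions remain open. The first is the constant in the $1/N^2$ term, which lies between $1/(12e)$ and $1/(3e)$. The second is whether Theorem 2 survives when times are chosen from the menus adaptively. The third is whether some schedule drawn in advance allows perfect consistency with robustness $1/e$. By Theorem 6, changing only the distribution of the time of $\hat\imath$ is not enough.

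## A Appendix

### A.1 Proof of Lemma 1

Number the times in each menu $1,\dots,N$, with repetition if needed. Order all pairs (candidate, number) by time, breaking ties by a fixed rule. Color each pair of candidates $i<j$ by the relative order of their $2N$ pairs. Ramsey's theorem gives a monochromatic set of $\max\{n',3\}$ candidates. Within this set, for $i\ne j$, whether $(i,a)$ precedes $(j,b)$ depends only on $a$, $b$ and whether $i<j$.

Write $a\preceq b$ if $(i,a)$ precedes $(j,b)$ for some $i\ne j$ in the set. This relation is total. It is also transitive, because any prescribed comparison of $i$ with $j$, and of $j$ with $k$, is realized by three distinct candidates. Its equivalence classes therefore occur one after another in time. They will be the passes.

For $a,b$ in one class, possibly equal, either the smaller candidate always comes first ("up"), or the larger one always does ("down"). Suppose that $a,b$ is up and $b,c$ is down, within one class. If $j$ is the largest of three candidates $i,j,k$, then $(i,a)$ precedes $(j,b)$, which precedes $(k,c)$. This holds for both orders of $i$ and $k$, contradicting $c\preceq a$.

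So each class has a single direction. If there are fewer than $N$ classes, add empty passes at the start. ∎

### A.2 Proof of Lemma 2

**The instances.** Fix $K$. Choose $2K$ distinct ordinary candidates uniformly at random, and call them *levels* $1,\dots,2K$. Let $1\le k\le K$ and $0\le j\le K$. Instance $(k,j)$ gives each level $\ell\le k+j$ the value $K^{2\ell}$, gives $\hat\imath$ the value $K^{2k+1}$, and gives everyone else $0$. On each such instance, the algorithm hires the best candidate with probability at least $r-1/K$.

**Removing knowledge of the schedule.** Consider a player who knows $\beta$ and sees only the positive values, with the levels arriving at independent uniform times. The player draws a schedule for the algorithm. It cuts $[0,\beta)$ into equal cells, one for each candidate before $\hat\imath$, and cuts $[\beta,1]$ likewise. It feeds the cells to the algorithm in order, reporting each level in the cell where it lands and $0$ in empty cells. It gives up if a level lands in a used cell or in no cell.

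As $n\to\infty$, the fraction of candidates before $\hat\imath$ tends to $\beta$. So the owners of the cells hit are within expected total variation $o(1)$ of a uniform tuple of distinct candidates. For large $n$, the player therefore succeeds with probability at least $r-2/K$ on every instance $(k,j)$.

**The constraints.** Given $\beta$, define the following probabilities for the player.

- For $t<\beta$, let $X_\ell(t)$ be the probability of hiring level $\ell$, given that it arrives at $t$ and no higher level has arrived. It is the same in all instances containing level $\ell$. Put $X_\ell=0$ for $\ell\le0$.
- Let $A_k$ be the probability of hiring $\hat\imath$ in instance $(k,0)$.
- For $t>\beta$ and $j\ge1$, let $X_{k,j}(t)$ be the probability of hiring level $k+j$ in instance $(k,j)$, given that it arrives at $t$.

Condition on the time of the best candidate. The events "$c$ is hired and precedes every better candidate" are disjoint for different $c$. Hence
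$$X_k(t)+\sum_{m\ge0}\int_0^tX_{k-1-m}(u)(1-u)^mdu\le1\qquad(t<\beta),$$
$$A_k+\sum_{m\ge0}\int_0^\beta X_{k-m}(u)(1-u)^mdu\le1,$$
and, for $t>\beta$,
$$X_{k,j}(t)+\sum_{m\ge0}\int_0^\beta X_{k+j-1-m}(u)(1-u)^mdu+A_k(1-\beta)^{j-1}+\sum_{i=1}^{j-1}\int_\beta^tX_{k,i}(u)(1-u)^{j-1-i}du\le1 .$$
The success probability is $\mathbb EA_k$ for $j=0$, and $\mathbb E\big[\int_0^\beta X_{k+j}+\int_\beta^1X_{k,j}\big]$ for $j\ge1$.

Truncate the sums over $m$ at a fixed point, and average over $k\le K$. A fixed shift of the index changes an average by $O(1/K)$. Along a diagonal subsequence $K\to\infty$, the averages of $X_k$, $A_k$ and $X_{k,j}$ converge weak-\* in $L^\infty$ to functions $x$, $a$ and $x_j$.

The truncated constraints are linear with bounded kernels, so they pass to the limit. The success probabilities pass to the limit as well. Finally, remove the truncation by monotone convergence, using $\sum_m(1-u)^m=1/u$. ∎

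### A.3 Proof of Lemma 3

All implied constants are absolute. Take the functions of Lemma 2 for an $r$-competitive algorithm.

**Step 1: a regret identity.** Let $G(t)=\tau$ for $t\le\tau$, and $G(t)=t\ln(1/t)$ for $t\ge\tau$. Put
$$\psi(t)=1-G(t)/t,\qquad\chi(t)=\mathbf 1[t>\tau].$$
Then $\psi$ has the sign of $t-\tau$, and $|\psi(t)|\ge|t-\tau|$. Also $G'=-\chi\psi$, which is Lipschitz. Since $0\le x\le y$, differentiation gives $(yG)'=-x-|\psi|\,|x-\chi y|$. Hence
$$\int_0^\beta x=\tau-y(\beta)G(\beta)-Q_1,\qquad Q_1=\int_0^\beta|\psi|\,|x-\chi y| .$$

Fix $d\in(0,1]$. The weights $\pi_j=d(1+d)^{-j}$, for $j\ge1$, sum to 1. Put $z=\sum_j\pi_jx_j$ and $Z=\sum_j\pi_jy_j$. Summing geometric series gives
$$Z(\beta)=y(\beta)-\frac{ad}{\beta+d},\qquad Z'(t)=-\frac{z(t)}{t+d}.$$
Write $\tilde t=(t+d)/(1+d)$ and $\tilde G(t)=(1+d)G(\tilde t)$. The same differentiation gives
$$(Z\tilde G)'=-z-|\psi(\tilde t)|\,|z-\chi(\tilde t)Z| .\tag{8}$$
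Define
$$Q_2=\int_\beta^1|\psi(\tilde t)|\,|z-\chi(\tilde t)Z|\,dt,\qquad Q_0=|\psi(\tilde\beta)|\,|a-\chi(\tilde\beta)y(\beta)| .$$
Integrating (8) over $[\beta,1]$ and adding the first identity, we obtain
$$da+\int_0^\beta x+\int_\beta^1z=\tau-Q_1-Q_2-dQ_0+y(\beta)\big[\tilde G(\beta)-G(\beta)-dG'(\tilde\beta)\big].\tag{9}$$
By Taylor's theorem, the bracket equals $d\,(G(\beta)-\beta G'(\beta))+O(d^2)=d\max\{\tau,\beta\}+O(d^2)$.

**Step 2: the regrets are small.** We use the following fact. If $0\le g\le1$, then
$$\int g\le3\Big(\int|t-\tau|\,g\Big)^{1/2}.\tag{10}$$
To see this, split the integral at distance $(\int|t-\tau|g)^{1/2}$ from $\tau$.

Let $y^\circ(t)=\min\{1,\tau/t\}$. Then $(y-y^\circ)'=-\chi\,(y-y^\circ)/t-(x-\chi y)/t$. Therefore
$$\sup_{t\le\beta}|y-y^\circ|\le\int_0^\beta\frac{|x-\chi y|}t\,dt=O(\sqrt{Q_1}).\tag{11}$$
The last step uses (10) for $t\ge\tau/2$. For $t<\tau/2$ it uses $|\psi|\ge\tau/(2t)$ and $Q_1\le\tau$.

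Note that $y^\circ(\beta)\max\{\tau,\beta\}=\tau$. Taking expectations in (9) now gives
$$(1+d)r\le dW_0+\sum_j\pi_jW_j\le(1+d)\tau-\mathbb E[Q_1+Q_2+dQ_0]+O\big(d\sqrt{\mathbb EQ_1}+d^2\big).\tag{12}$$
The right side is at most $(1+d)\tau+O(d^2)$. Letting $d\to0$ shows that $V(\mu)\le\tau$.

Now take $r=\tau-\varepsilon$ and $d=\sqrt\varepsilon$. Then (12) gives $\mathbb EQ_1+\mathbb EQ_2=O(d^2)$ and $\mathbb EQ_0=O(d)$. Every $W_j$ is at least $\tau-d^2$, and $\pi_j\ge d2^{-j}$. So (12) also gives
$$|W_j-\tau|=O(2^jd).\tag{13}$$

For fixed $t$, the differences $x_j-\chi(\tilde t)y_j$ have the same sign for all $j$. Hence $\mathbb E\int_\beta^1|\psi(\tilde t)|\,|x_j-\chi(\tilde t)y_j|\,dt\le\mathbb EQ_2/\pi_j$. The functions $\chi(\tilde t)$ and $\chi(t)$ differ on an interval of length at most $d$. So (10), in the variable $\tilde t$, yields
$$\mathbb E\int_\beta^1|x_j-\chi y_j|=O(2^j\sqrt d).\tag{14}$$

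Finally, put $\kappa=y(\beta)-a\in[0,1]$. Since $0\le\tilde\beta-\beta\le d$, the bound on $\mathbb EQ_0$ gives
$$\mathbb E\big[a(\tau-\beta)_++\kappa(\beta-\tau)_+\big]=O(d).\tag{15}$$

**Step 3: comparison with Dynkin's rule.** Let $b=\max\{\beta,\tau\}$. For $t\ge b$, define
$$y_j^\circ(t)=\frac\tau t+(1-t)^{j-1}\Big(\kappa-\frac\tau t\Big).$$
Differentiation shows that $(y_j^\circ)'=-\sum_{i<j}y_i^\circ(1-t)^{j-1-i}$. This is the equation of $y_j$, with $y_i^\circ$ in place of $x_i$. At the starting point,
$$|y_j(b)-y_j^\circ(b)|\le|y(\beta)-y^\circ(\beta)|+ja(\tau-\beta)_++\sum_{i<j}\int_\beta^bx_i .$$
Let $e_j=\mathbb E\sup_{t\ge b}|y_j-y_j^\circ|$. By (11), (14) and (15), we have $e_j\le O(2^j\sqrt d)+\sum_{i<j}e_i$. Hence $e_j=O(3^j\sqrt d)$.

Using (11) and (14) once more, and $\int_\tau^1(\tau/t)\,dt=\tau$, we get
$$W_j=\tau+\mathbb E\int_b^1(1-t)^{j-1}\Big(\kappa-\frac\tau t\Big)dt+O(3^j\sqrt d).$$
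By (15), extending the integral of the $\kappa$ term from $[b,1]$ to $[\tau,1]$ changes this by $O(d)$. The other term has expectation $-\int_\tau^1(1-t)^{j-1}\tau F(t)\,dt/t$. Taking $\sigma=\mathbb E\kappa$ and using (13) proves (5). ∎

### A.4 Proof of Theorem 6

Suppose that a perfectly consistent algorithm is $r$-robust with $r=0.365$. Use the predictions $(1,\frac12,0,\dots,0)$, so that (6) holds.

For $j\ge1$, give $j$ random ordinary candidates the values $K^2,\dots,K^{2j}$, and leave all other values as predicted. If $\hat\imath$ precedes all $j$ levels, consistency forces it to be hired. Repeat the argument of Appendix A.2, reporting predicted values in empty cells. No averaging over $k$ is needed. We obtain functions $x_j\ge0$ on $[0,1]$ with $\mathbb E\int_0^1x_j\ge r$ and
$$x_j(t)\le y_j(t):=1-\mathbf 1[t>\beta](1-\beta)^{j-1}-\sum_{i<j}\int_0^tx_i(u)(1-u)^{j-1-i}du .$$

Define $z$ and $Z$ as in Appendix A.3, with $d=0.09$. Then $Z$ starts at 1, drops by $d/(\beta+d)$ at time $\beta$, and satisfies (8) elsewhere. Since $\tilde G(0)=(1+d)\tau$, integration gives
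$$\int_0^1z\le(1+d)\tau-d\,\varphi(\tilde\beta),\qquad\text{where }\varphi(t)=G(t)/t.$$

The function $\varphi$ is convex and decreasing, and (6) gives $\mathbb E\tilde\beta\le1-r/(1+d)$. By Jensen's inequality,
$$0.365\le\mathbb E\int_0^1z\le\frac{1.09}e+0.09\ln\Big(1-\frac{0.365}{1.09}\Big)<0.3644,$$
a contradiction. ∎
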